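# A short proof that mutual information disentangles linear interactions from fast or slow environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degrees of freedom can share information because they interact, or because they feel the same environment. For stable linear interactions and a common diffusion coefficient that jumps among finitely many values, Nicoletti and Busiello showed that these two contributions add up in suitable limits. Here, we give a short proof of their theorem that needs no Fokker-Planck expansion and no divergence between mixture components. For both fast and slow jumps, it yields exact additivity at every ratio of the diffusion coefficients. We also show that additivity can fail at finite jump rates.

---

Two variables may be statistically dependent because they act on each other, or merely because they are exposed to the same surroundings. Telling these cases apart is a recurring problem in chemical, ecological and neural systems, whose surroundings are seldom observed.

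Nicoletti and Busiello [1] found a setting in which the mutual information separates the two effects: linear interactions with a switching diffusion coefficient. Their derivation first expands the Fokker-Planck equation in the ratio of the time scales. It then bounds the entropies of the resulting Gaussian mixtures through Chernoff and Kullback-Leibler divergences [2], computes these with and without interactions, and finds the limits in which the bounds meet. For a slow environment, this gives additivity when the diffusion coefficients are very close or very far apart. In between, the evidence is a Monte Carlo integration. Later studies of non-linear forces [3] and non-diagonal noise [4] use the same bounds, and still treat intermediate ratios numerically.

In this work, we show that these bounds can be dispensed with. For fast or slow jumps, the interacting system is a linear image of the non-interacting one, so the entropies with no closed form cancel exactly. The environmental term is then controlled by how well a single variable identifies the state of the environment. The ingredients are known. Gaussianity conditional on the environment is standard for Markov-modulated Ornstein-Uhlenbeck processes [5]. The splitting of a log-determinant from the mutual information is known for Student and, more generally, elliptical distributions [6,7]. The chain rule we use is common in latent-variable models [8,9]. Our contribution is to combine them into a complete proof, which is contained in the main text and assumes only textbook facts [10].

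We measure the dependence among the components of $\mathbf x=(x_1,\dots,x_N)$, $N\ge2$, by

$$
I(\mathbf x)=\sum_{\mu=1}^N H(x_\mu)-H(\mathbf x)\ \ge 0, \tag{1}
$$

where $H$ is the differential entropy. For $N=2$ this is the mutual information $I(x_1;x_2)$. The model is

$$
\frac{d\mathbf x}{dt}=-\frac{A\mathbf x}{\tau}+\sqrt{2D_{i(t)}}\,\boldsymbol\xi(t). \tag{2}
$$

The eigenvalues of the real matrix $A$ have positive real parts, all $D_i$ are positive, and the $\xi_\mu$ are independent standard white noises. The environment $i(t)$ is a stationary irreducible Markov chain on $M$ states, independent of $\boldsymbol\xi$, with stationary probabilities $\pi_i$. We write $\langle D\rangle=\sum_i\pi_iD_i$ and $H_{\rm jumps}=-\sum_i\pi_i\log\pi_i$.

Only the products of $\tau$ with the jump rates matter, so we fix the rates and vary $\tau$. The slow-jumps limit ($S$) is $\tau\to0$, and the fast-jumps limit ($F$) is $\tau\to\infty$.

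Let $I_{\rm tot}$ be the stationary value of Eq. (1), and $I_{\rm env}$ its value when $A$ is the identity $\mathbb 1$. Let $\Sigma$ be the unique solution of $A\Sigma+\Sigma A^T=2\,\mathbb 1$, and set

$$
I_{\rm int}=\frac12\log\frac{\prod_\mu\Sigma_{\mu\mu}}{\det\Sigma}, \tag{3}
$$

which depends on $A$ alone. The theorem to be proved is the following. *Both $I_{\rm tot}$ and $I_{\rm env}$ converge in each limit and, for all values of the $D_i$,*

$$
I^{F/S}_{\rm tot}=I_{\rm int}+I^{F/S}_{\rm env}. \tag{4}
$$

*For fast jumps, $I^F_{\rm env}=0$. For slow jumps, $I^S_{\rm env}$ depends only on $N$, the $\pi_i$ and the ratios $D_i/D_j$, and it never exceeds $(N-1)H_{\rm jumps}$. At fixed $N$ and $\pi_i$,*

$$
I^S_{\rm env}\longrightarrow
\begin{cases}
(N-1)H_{\rm jumps} & \text{if }\ \delta:=\min_{i\ne j}|\log (D_i/D_j)|\to\infty,\\[2pt]
0 & \text{if }\ D_{\max}/D_{\min}\to1 .
\end{cases} \tag{5}
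$$

We start from the stationary state. Equation (2) is linear and forgets its initial condition exponentially fast. Measuring $\mathbf x$ in units of $\sqrt\tau$, which leaves Eq. (1) unchanged, its stationary solution at time zero is $\mathbf x=\int_0^\infty e^{-As}\sqrt{2D_{i(-\tau s)}}\,d\mathbf W_s$. Here $\mathbf W$ is a Brownian motion independent of the environment. Given the history of the environment, $\mathbf x$ is therefore a centered Gaussian with covariance

$$
C_\tau=\int_0^\infty D_{i(-\tau s)}K(s)\,ds,\qquad K(s)=2e^{-As}e^{-A^Ts}. \tag{6}
$$

Integrating $K'=-AK-KA^T$ gives $\int_0^\infty K=\Sigma$. Since $K(s)$ is positive definite, so is $\Sigma$, and $D_{\min}\Sigma\le C_\tau\le D_{\max}\Sigma$.

Both limits can be read from Eq. (6). Almost surely the chain is constant near time zero, so $C_\tau\to D_{i(0)}\Sigma$ as $\tau\to0$. As $\tau\to\infty$, we have $C_\tau\to\langle D\rangle\Sigma$ in probability. Indeed, $\langle D\rangle\Sigma$ is the mean of $C_\tau$, and its entries have variance

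$$
\iint R(\tau|s-s'|)\,K_{\mu\nu}(s)K_{\mu\nu}(s')\,ds\,ds'\longrightarrow0,
$$

because the autocovariance $R$ of $D_{i(t)}$ is bounded and vanishes at infinity.

The entropies converge as well. The density $p$ of $\mathbf x$ is the average of the Gaussian density with covariance $C_\tau$. By the bounds on $C_\tau$, it converges pointwise and satisfies $p\le ae^{-b|\mathbf x|^2}$, with $a,b>0$ independent of $\tau$. Since $|p\log p|\le\text{const}\cdot\sqrt p$ for $0\le p\le a$, dominated convergence applies to $H(\mathbf x)$, and in the same way to each $H(x_\mu)$. Hence, in either limit, we may evaluate Eq. (1) on

$$
\mathbf x=\Sigma^{1/2}\mathbf y,\qquad \mathbf y=\sqrt\Delta\,\mathbf z,\qquad
\Delta=\begin{cases}\langle D\rangle&(F),\\ D_i&(S),\end{cases} \tag{7}
$$

where $i=i(0)$ and $\mathbf z$ is an independent standard Gaussian vector.

Consider first the non-interacting system. Here $\Sigma=\mathbb 1$, so $I^{F/S}_{\rm env}=I(\mathbf y)$. For fast jumps the $y_\mu$ are independent, and $I^F_{\rm env}=0$. For slow jumps, a common factor in the $D_i$ only rescales $\mathbf y$, so only their ratios matter.

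Moreover, the $y_\mu$ are independent and identically distributed given $i$. Subtracting $\sum_\mu H(y_\mu|i)-H(\mathbf y|i)=0$ from Eq. (1), we find

$$
I^S_{\rm env}=NJ-I(i;\mathbf y),\qquad J:=I(i;y_1). \tag{8}
$$

The whole vector tells us at least as much about $i$ as one component does, so $J\le I(i;\mathbf y)\le H_{\rm jumps}$. Therefore

$$
NJ-H_{\rm jumps}\ \le\ I^S_{\rm env}\ \le\ (N-1)J\ \le\ (N-1)H_{\rm jumps}, \tag{9}
$$

and Eq. (5) follows once we show that $J$ tends to $H_{\rm jumps}$ and to $0$, respectively.

For the first limit, note that on a logarithmic scale $y_1$ is a signal plus a fixed noise,

$$
\log y_1^2=\log D_i+\log z_1^2 .
$$

Guess $i$ by taking the level $\log D_j$ nearest to $\log y_1^2$. The error probability $\eta$ is at most $\mathbb P(|\log z_1^2|\ge\delta/2)$, which vanishes as $\delta\to\infty$. By Fano's inequality,

$$
H_{\rm jumps}-J=H(i|y_1)\le-\eta\log\eta-(1-\eta)\log(1-\eta)+\eta\log M\longrightarrow0 .
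$$

For the second limit, the Gaussian has the largest entropy at a given variance, so

$$
J=H(y_1)-H(y_1|i)\le\tfrac12\log(2\pi eD_{\max})-\tfrac12\log(2\pi eD_{\min})\longrightarrow0 .
$$

We now restore the interactions. By Eq. (7), $\mathbf x$ is a linear image of $\mathbf y$. Each $x_\mu$ has the same law as $\sqrt{\Sigma_{\mu\mu}}\,y_1$, since given $\Delta$ both are centered Gaussians of variance $\Delta\Sigma_{\mu\mu}$. A change of variables thus gives

$$
H(\mathbf x)=H(\mathbf y)+\tfrac12\log\det\Sigma,\qquad H(x_\mu)=H(y_\mu)+\tfrac12\log\Sigma_{\mu\mu}. \tag{10}
$$

Substituting into Eq. (1) yields $I(\mathbf x)=I_{\rm int}+I(\mathbf y)$. This is Eq. (4), and the proof is complete. ∎

The two-variable case of Ref. [1] has $A_{11}=A_{22}=1$, $A_{12}=-g_1$ and $A_{21}=-g_2$, and it is stable when $q=1-g_1g_2>0$. The equation for $\Sigma$ gives $\Sigma_{12}=(g_1+g_2)/(2q)$ and $\Sigma_{\mu\mu}=1+g_\mu\Sigma_{12}$, so that

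$$
\det\Sigma=1+q\Sigma_{12}^2=\frac{4+(g_1-g_2)^2}{4q}.
$$

Since $\Sigma_{11}\Sigma_{22}=\det\Sigma+(\det\Sigma-1)/q$, we recover

$$
I_{\rm int}=\frac12\log\left[1-\frac{4}{4+(g_1-g_2)^2}+\frac1{1-g_1g_2}\right]. \tag{11}
$$

With two states $D_\pm$, the total information $I^S_{\rm tot}$ thus tends to $I_{\rm int}+H_{\rm jumps}$ as $D_-/D_+\to0$, and to $I_{\rm int}$ as $D_-/D_+\to1$.

The argument also proves two slow-jumps observations that were numerical in Ref. [1]: additivity at every ratio $D_-/D_+$, and the bound $I^S_{\rm env}\le H_{\rm jumps}$ for $N=2$. It extends to noises with any fixed positive definite covariance $B$. One takes $K=2e^{-As}Be^{-A^Ts}$ and $A\Sigma+\Sigma A^T=2B$, and computes $I_{\rm env}$ at $A=B=\mathbb 1$. This gives the additivity reported in Eq. (25) of Ref. [4].

The separation of time scales, on the other hand, cannot be dropped. It makes $C_\tau$ a scalar multiple of $\Sigma$, whereas at finite rates different relaxation modes average the environment over different time windows. Ref. [1] suggests on numerical grounds that additivity persists between the two limits, but we give a counterexample in the Supplemental Material. There we also treat the pairwise bounds and the non-linear extensions of Ref. [1]. None of this material is needed for the proof above.

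---

# Supplemental Material

## A. Pairwise bounds in the slow-jumps limit

Ref. [1] observes that interactions shift its bounds on $I^S_{\rm env}$ by $I_{\rm int}$. By Eq. (4), this holds for every valid bound. For completeness, we derive the pairwise ones, following Refs. [2,11].

Let $u$ have a positive density $p_i$ in state $i$. Fix $\alpha\in[0,1]$ and define

$$
c_{ij}=-\log\int p_i^\alpha p_j^{1-\alpha},\qquad k_{ij}=\int p_i\log\frac{p_i}{p_j},\qquad G[d]=-\sum_i\pi_i\log\sum_j\pi_je^{-d_{ij}} .
$$

Then

$$
G[c]\le I(i;u)\le G[k]. \tag{S1}
$$

To see this, write $I(i;u)=-\mathbb E\log(p/p_i)$ with $p=\sum_j\pi_jp_j$. The upper bound is Jensen's inequality, given $i$, for the convex function $v\mapsto\log\sum_j\pi_je^{v_j}$ at $v_j=\log(p_j/p_i)$. For the lower bound, set $r=\sum_j\pi_jp_j^{1-\alpha}$ and factor $p/p_i=[p/(p_i^\alpha r)]\,[r/p_i^{1-\alpha}]$. The first factor has mean one, and the second has conditional mean $\sum_j\pi_je^{-c_{ij}}$ given $i$. Jensen's inequality for the logarithm of each factor gives the claim.

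Both divergences add over independent components. With $p_i=\mathcal N(0,D_i)$, Eqs. (4), (8) and (S1) give

$$
I_{\rm int}+NG[c]-G[Nk]\ \le\ I^S_{\rm tot}\ \le\ I_{\rm int}+NG[k]-G[Nc]. \tag{S2}
$$

Here the same $\alpha$ is used for all ordered pairs. Section D of the Supplemental Material of Ref. [1] instead inserts the optimized divergence for both $(+,-)$ and $(-,+)$, which requires two values of $\alpha$. We do not claim that variant, and its lower bound is in fact false for very small $\varepsilon=D_-/D_+=e^{-L}$.

Indeed, that variant has $N=2$ and $e^{-c_{+-}}=e^{-c_{-+}}=O(\sqrt{\varepsilon L})$. Since $G[c]\ge H_{\rm jumps}-e^{-c_{+-}}$ and $G[2k]\le H_{\rm jumps}$, it would imply $H_{\rm jumps}-I^S_{\rm env}=O(\sqrt{\varepsilon L})$. However, taking $D_+=1$, we have $p_-/p_+\ge e^{L/4}$ whenever $u^2\le\varepsilon L/2$. By Eq. (9),

$$
H_{\rm jumps}-I^S_{\rm env}\ge H(i|y_1)\ge\pi_+\int_{u^2\le\varepsilon L/2}p_+\log\Big(1+\frac{\pi_-p_-}{\pi_+p_+}\Big)du\ \ge\ \kappa L\sqrt{\varepsilon L}
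$$

for some $\kappa>0$ and all large $L$. The limiting values found in Ref. [1] are unaffected.

## B. Failure of additivity at finite jump rates

Take $N=M=2$, $\pi_\pm=1/2$, $D_+/D_-=10^4$ and $g_1=g_2=g\in(0,1)$. At any $\tau$, a change of variables gives

$$
I_{\rm tot}-I_{\rm int}=\sum_\mu H\big(x_\mu/\sqrt{\Sigma_{\mu\mu}}\big)-H\big(\Sigma^{-1/2}\mathbf x\big). \tag{S3}
$$

Define $\Delta_a=2a\int_0^\infty e^{-2as}D_{i(-\tau s)}\,ds$, which is Eq. (6) for a single variable with $A=1$ and time scale $\tau/a$. Our matrix $A$ has eigenvectors $(1,\pm1)/\sqrt2$ and eigenvalues $1\mp g$. In this basis, the conditional covariance of $\Sigma^{-1/2}\mathbf x$ is $\mathrm{diag}(\Delta_{1-g},\Delta_{1+g})$. The conditional variance of each $x_\mu/\sqrt{\Sigma_{\mu\mu}}$ is

$$
\tfrac12\big[(1+g)\Delta_{1-g}+(1-g)\Delta_{1+g}\big].
$$

Let $g\to1$ at fixed $\tau$. Then $\Delta_{1-g}\to\langle D\rangle$ and $\Delta_{1+g}\to\Delta_2$ in probability. All these variances lie in $[D_-,D_+]$, so the entropies converge as in the main text, and

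$$
\lim_{g\to1}\,(I_{\rm tot}-I_{\rm int})=\tfrac12\log(2\pi e\langle D\rangle)-H\big(\sqrt{\Delta_2}\,z_1\big).
$$

As $\tau\to0$, the right-hand side tends to

$$
\frac12\log\frac{\langle D\rangle}{\sqrt{D_+D_-}}-J\ \ge\ \frac12\log50-\log2 .
$$

Meanwhile $I_{\rm env}$, which does not depend on $g$, tends to $I^S_{\rm env}\le\log2$. Since $\frac12\log50-2\log2>\frac12$, we can fix a small $\tau>0$ and then a $g<1$ close to one for which

$$
I_{\rm tot}>I_{\rm int}+I_{\rm env}+\tfrac12 .
$$

## C. Fast- and slow-jumps limits with non-linear forces

Consider $\dot{\mathbf x}=-\mathbf f(\mathbf x)+\sqrt{2D_{i(t)}}\,\boldsymbol\xi$, with $\mathbf f$ locally Lipschitz and an irreducible jump generator $\lambda Q$. We assume that stationary laws exist and form a tight family as $\lambda$ varies. We also assume that, for each constant $D>0$, the stationary Fokker-Planck equation has a unique probability solution $P_D$. As in Ref. [1], the information in this section is that of the limiting laws.

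Let $m_i$ be the stationary measure of $\mathbf x$ in state $i$, of mass $\pi_i$. For every smooth compactly supported $\varphi$,

$$
\int(-\mathbf f\cdot\nabla\varphi+D_i\nabla^2\varphi)\,dm_i+\lambda\sum_jQ_{ji}\int\varphi\,dm_j=0 . \tag{S4}
$$

As $\lambda\to0$, every weak limit point satisfies $m_i=\pi_iP_{D_i}$. As $\lambda\to\infty$, dividing by $\lambda$ shows that every limit point has the form $m_i=\pi_iP$. Summing Eq. (S4) over $i$ removes the jump term and identifies $P=P_{\langle D\rangle}$. The law of $\mathbf x$ thus converges to $\sum_i\pi_iP_{D_i}$ for slow jumps, and to $P_{\langle D\rangle}$ for fast jumps.

Suppose now that there are no interactions, so that $f_\mu=U_\mu'(x_\mu)$, and that each $e^{-U_\mu/D}$ is integrable. Then $P_D\propto\prod_\mu e^{-U_\mu/D}$ factorizes, and the fast-jumps law carries no information. Within this class of models, a non-zero value in that limit therefore signals an interaction.

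For slow jumps, the argument leading to Eq. (9) applies with $J_\mu=I(i;x_\mu)$ and gives

$$
\sum_{\mu=1}^N J_\mu-H_{\rm jumps}\le I(\mathbf x)\le\sum_{\mu=2}^NJ_\mu .
$$

Apply Eq. (S1) to each variable. If all the $c_{ij}$ with $i\ne j$ diverge, then every $J_\mu\to H_{\rm jumps}$ and $I(\mathbf x)\to(N-1)H_{\rm jumps}$. If all the $k_{ij}$ tend to zero, then $I(\mathbf x)\to0$. These are the two saturation conditions of Ref. [1] for non-linear relaxation.
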